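\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Loss}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\title{Strict Saddles in Predictive Coding Networks\\ Without Solving for the Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictive coding (PC) network minimises an energy over its activities and then updates its weights on the resulting equilibrated energy. Innocenti, Achour, Singh and Buckley proved that, for linear networks of any depth, a family of zero-rank critical points of this landscape, including the origin, consists of strict saddles. Their proof derives a closed form for the equilibrated energy and then expands it. Here we give a proof that needs no closed form. The equilibrated energy is a minimum, so any choice of activities bounds it from above, and changing the activity of one layer already reveals negative curvature. The proof also gives a sharp bound on that curvature. With some further work, the same idea shows that every critical point is either a strict saddle or a global minimiser of the mean squared error. The conjecture of the same authors that all saddles are strict then follows for almost every dataset, although a two-weight example shows that it does not hold for all of them.
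\end{abstract}

\section{Introduction}

Predictive coding (PC) trains a neural network with updates that are local to each layer \cite{whittington}. The hidden activities first relax to an equilibrium of an energy, and the weights then descend the energy at that equilibrium. The landscape relevant to learning is therefore the \emph{equilibrated energy} $\F^*$, which takes the place of the mean squared error (MSE) loss $\Loss$ of backpropagation.

For deep linear networks (DLNs), the loss has saddles with no negative curvature, such as the origin when there are two or more hidden layers \cite{kawaguchi,achour}. The main result of Innocenti, Achour, Singh and Buckley \cite[Theorem 3]{source} is that $\F^*$ has a strict saddle wherever both the last weight matrix and the product of the other weight matrices vanish. The origin is a special case \cite[Theorem 2]{source}. Their argument has three stages. It identifies $\F^*$ as an MSE rescaled by the inverse of a weight-dependent matrix, differentiates that formula to check criticality, and expands the inverse along a perturbation of the last layer. The first stage can also be done by solving the inference equations directly \cite{ishikawa}. We know of no earlier proof that avoids it (see \S\ref{related}).

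Our observation is that negative curvature only requires an \emph{upper} bound on $\F^*$, and any guess at the activities supplies one. At the saddles in question the last hidden layer is silent. Connect one of its neurons to an output with weight $t$, and set the activity of that neuron to $t$ times the target of that output. In units of the squared target, the neuron now has squared error $t^2$, while the squared error of the output drops from $1$ to $(1-t^2)^2$. The net change is
\[
t^2+(1-t^2)^2-1=-t^2+t^4 .
\]
This is the only calculation in the proof, and the depth plays no part in it.

We fix the setting in \S\ref{prelim}, state the results in \S\ref{theory}, give two examples in \S\ref{examples} and discuss them in \S\ref{discussion}. Related work and proofs are in Appendix~\ref{appendix}. The whole proof of the main theorem, starting from the definition of the energy, is \S\ref{proof-main}.

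\subsection{Summary of contributions}
\begin{itemize}
\item We prove the zero-rank saddle theorem of \cite{source} for all depths and widths, without computing the equilibrium anywhere except at the saddle, where it is the forward pass. The proof gives a sharp bound on the smallest Hessian eigenvalue (Theorem~\ref{main}).
\item As a separate application of the method, we show that every critical point of $\F^*$ is a strict saddle or a global minimiser of $\Loss$, with no assumption on the data or the widths (Theorem~\ref{all}).
\item We deduce that the conjecture of \cite{source}, that $\F^*$ has only strict saddles, holds for almost every dataset (Corollary~\ref{conj}). We also show that it fails for some datasets (\S\ref{examples}).
\end{itemize}

\section{Preliminaries}\label{prelim}

\paragraph{Notation.} We write $W_{k:\ell}=W_k\cdots W_\ell$, with empty products equal to the identity. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The Hessian of $f$ with respect to the weights is $H_f$.

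\begin{definition}[Strict saddle \cite{ge,source}]
A critical point $\theta$ of a smooth function $f$ is a \emph{strict saddle} if $\lambda_{\min}(H_f(\theta))<0$. It is a \emph{non-strict saddle} if $H_f(\theta)$ is positive semi-definite but $\theta$ is not a local minimum.
\end{definition}

\subsection{Deep linear networks (DLNs)}
A DLN with $L\ge2$ layers has weights $\theta=(W_1,\dots,W_L)$, where $W_\ell\in\mathbb{R}^{n_\ell\times n_{\ell-1}}$, $n_0=d_x$ and $n_L=d_y$. The $N$ inputs and targets are the columns of $X\in\mathbb{R}^{d_x\times N}$ and $Y\in\mathbb{R}^{d_y\times N}$. We put $\Sigma_{yy}=YY^T/N$ and $\Sigma_{xy}=XY^T/N$. The residual and the loss are
\[
R=Y-W_{L:1}X,\qquad \Loss(\theta)=\frac1{2N}\|R\|^2 .
\]

\subsection{Predictive coding (PC)}
Layer $\ell$ has activities $Z_\ell\in\mathbb{R}^{n_\ell\times N}$, with one column per example. The end layers are clamped to $Z_0=X$ and $Z_L=Y$, while the hidden activities $z=(Z_1,\dots,Z_{L-1})$ are free. The prediction errors and the energy are
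\begin{equation}\label{energy}
E_\ell=Z_\ell-W_\ell Z_{\ell-1},\qquad \F(\theta,z)=\frac1{2N}\sum_{\ell=1}^L\|E_\ell\|^2 .
\end{equation}
An \emph{equilibrium} is a $z$ with $\partial\F/\partial z=0$, and $\F^*(\theta)$ is the value of $\F$ there. The \emph{forward pass} is the choice $Z_\ell=W_{\ell:1}X$ for $\ell<L$. It makes the hidden errors $E_1,\dots,E_{L-1}$ vanish and has energy $\Loss(\theta)$.

\section{Theoretical results}\label{theory}

\subsection{Equilibrated energy as a minimum}
All that we need to know about inference is the following standard fact (cf.\ \cite{ishikawa,mupc}).

\begin{lemma}[The equilibrium is a minimum]\label{min}
For every $\theta$ there is exactly one equilibrium, and $\F^*(\theta)=\min_z\F(\theta,z)$. The function $\F^*$ is smooth, and
\begin{equation}\label{grad}
\frac{\partial\F^*}{\partial W_\ell}=-\frac1N E_\ell Z_{\ell-1}^T ,
\end{equation}
with the right side evaluated at the equilibrium (proof in \S\ref{proof-main}).
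\end{lemma}

For comparison, we recall the closed form on which the original argument rests. It is not used to prove Theorem~\ref{main}, Theorem~\ref{all} or Corollary~\ref{conj}.

\begin{proposition}[Closed form, {\cite[Theorem 1]{source}}]\label{closed}
Let $S=I+\sum_{\ell=2}^L W_{L:\ell}W_{L:\ell}^T$. Then $\F^*=\frac1{2N}\tr(R^TS^{-1}R)$ (proof in \S\ref{proof-closed}).
\end{proposition}

\subsection{Analysis of the origin and the zero-rank saddles}
By Lemma~\ref{min}, we may choose the activities ourselves whenever we want to show that $\F^*$ decreases. The choice described in the introduction, made along the leading eigenvector of $\Sigma_{yy}$, gives the main theorem.

\begin{theorem}[Zero-rank saddles are strict]\label{main}
Suppose that $Y\neq0$. For any DLN, every $\theta^*$ with $W_L=0$ and $W_{L-1:1}X=0$ is a critical point of $\F^*$, and
\[
\lambda_{\min}\big(H_{\F^*}(\theta^*)\big)\le-\lambda_{\max}(\Sigma_{yy})<0
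\]
(proof in \S\ref{proof-main}).
\end{theorem}

The case $W_{L-1:1}=0$ is \cite[Theorem 3]{source}, and the case $\theta^*=0$ is \cite[Theorem 2]{source}. The condition $Y\ne0$ is also assumed in the proofs there. It cannot be dropped, because for $Y=0$ these points have zero energy and are global minima. The bound is attained at the origin whenever $L\ge3$ (see \S\ref{proof-closed}).

\subsection{Analysis of other saddles}
How much of this depends on the rank being zero? The argument uses two features of $\theta^*$: the equilibrium is the forward pass, and the last hidden layer has an unused direction. The first turns out to hold at every critical point. If the second fails, the middle layers form a surjective map, and the network can be treated as if it had one hidden layer.

\begin{theorem}[All critical points]\label{all}
For any DLN and any data, every critical point of $\F^*$ is a strict saddle of $\F^*$ or a global minimiser of $\Loss$ (proof in \S\ref{proof-all}).
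\end{theorem}

A minimiser of $\Loss$ need not minimise $\F^*$, so this is not quite the conjecture of \cite{source}. Each of the following conditions closes the gap.

\begin{corollary}[Only strict saddles]\label{conj}
Every critical point of $\F^*$ is a strict saddle or a global minimiser of $\F^*$ in each of these cases:
\begin{enumerate}
\item[(i)] $n_{L-1}>\min(n_0,\dots,n_{L-2})$, with arbitrary data;
\item[(ii)] $n_{L-1}\ge d_y$ and $\rank\Sigma_{xy}=d_y$;
\item[(iii)] the widths are arbitrary and $(X,Y)$ lies outside a set of Lebesgue measure zero.
\end{enumerate}
In case (iii), if $N>d_x$, every critical point is a strict saddle (proof in \S\ref{proof-conj}).
\end{corollary}

\section{Examples}\label{examples}
Two networks with $L=2$ show that some condition is needed in Corollary~\ref{conj}. We evaluate both with Proposition~\ref{closed}.

First, take a network of unit width with the two data points $(x,y)=(\pm1,1)$. Then
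\[
\F^*=\frac{1+w_1^2w_2^2}{2(1+w_2^2)}=\frac12+\frac{w_2^2(w_1^2-1)}{2(1+w_2^2)} .
\]
Near $(w_1,w_2)=(1,0)$, this equals $\frac12+(w_1-1)w_2^2$ up to terms of order four. The gradient and the Hessian vanish, and the cubic term takes both signs. The point is therefore a non-strict saddle.

The same can happen when $X$ and $\Sigma_{xy}$ have full rank. Take $n_1=1$, $N=3$ and
\[
X=\sqrt3\begin{bmatrix}1&0&0\\0&1&0\end{bmatrix},\qquad
Y=\sqrt3\begin{bmatrix}1&0&0\\0&\frac12&1\end{bmatrix}.
\]
For $c>0$, define local coordinates $(c,\varphi,\xi)$ by $W_2=c(\cos\varphi,\sin\varphi)^T$ and $\xi=cW_1-(\cos\varphi,\frac12\sin\varphi)$. The matrix $S$ has eigenvalue $1+c^2$ along $W_2$ and eigenvalue $1$ orthogonally to it. Splitting $R$ in these two directions gives
\[
2\F^*=\frac54+\Big(\frac1{1+c^2}-\frac14\Big)\sin^2\varphi+\frac{\|\xi\|^2}{1+c^2}.
\]
The point $(\sqrt3,0,0)$ is critical with a positive semi-definite Hessian. Yet $\F^*$ decreases at third order along $(\sqrt3+\varepsilon,\varepsilon,0)$ for $\varepsilon>0$.

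\section{Discussion}\label{discussion}
The strictness of the zero-rank saddles follows from the fact that inference minimises the energy, together with one choice of activities. The closed form of $\F^*$, its derivative and the expansion of $S^{-1}$ can all be omitted.

\subsection{Implications}
The proof explains why depth does not matter. To lower the loss from the origin, a signal must pass through all $L$ layers, so weights of size $t$ have an effect of order $t^L$. In PC, a signal of size $t$ can be placed directly in the last hidden layer. This costs $t^2$ and saves about $2t^2$ at the output, however many layers lie below. More generally, Theorem~\ref{all} shows that no saddle of the loss, of any rank, is a critical point of $\F^*$ with a positive semi-definite Hessian.

\subsection{Limitations}
Like the theorems of \cite{source}, ours concern linear networks at the exact equilibrium. They describe critical points and do not imply that training converges. Indeed, for almost every dataset with $N>d_x$, Corollary~\ref{conj} shows that $\F^*$ has no local minimum at finite weights. Also, case (iii) says nothing about a given structured dataset, such as one with one-hot labels. For such data one should use (i), (ii) or Theorem~\ref{all}.

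\begin{thebibliography}{99}
\bibitem{achour} E.~M. Achour, F.~Malgouyres and S.~Gerchinovitz. The loss landscape of deep linear neural networks: a second-order analysis. arXiv:2107.13289, 2021.
\bibitem{baldi} P.~Baldi and K.~Hornik. Neural networks and principal component analysis: learning from examples without local minima. \emph{Neural Networks}, 2:53--58, 1989.
\bibitem{eckart} C.~Eckart and G.~Young. The approximation of one matrix by another of lower rank. \emph{Psychometrika}, 1:211--218, 1936.
\bibitem{ge} R.~Ge, F.~Huang, C.~Jin and Y.~Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. \emph{COLT}, 2015.
\bibitem{thesis} F.~Innocenti. Towards scaling deep neural networks with predictive coding: theory and practice. arXiv:2510.23323, 2025.
\bibitem{limits} F.~Innocenti, E.~M. Achour and R.~Bogacz. On the infinite width and depth limits of predictive coding networks. arXiv:2602.07697, 2026.
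\bibitem{mupc} F.~Innocenti, E.~M. Achour and C.~L. Buckley. $\mu$PC: scaling predictive coding to 100+ layer networks. \emph{NeurIPS}, 2025.
\bibitem{source} F.~Innocenti, E.~M. Achour, R.~Singh and C.~L. Buckley. Only strict saddles in the energy landscape of predictive coding networks? \emph{NeurIPS}, 2024. arXiv:2408.11979.
\bibitem{trust} F.~Innocenti, R.~Singh and C.~L. Buckley. Understanding predictive coding as an adaptive trust-region method. Preprint, 2023.
\bibitem{ishikawa} S.~Ishikawa, R.~Yokota and R.~Karakida. Local loss optimization in the infinite width: stable parameterization of predictive coding networks and target propagation. \emph{ICLR}, 2025. arXiv:2411.02001.
\bibitem{kawaguchi} K.~Kawaguchi. Deep learning without poor local minima. \emph{NeurIPS}, 2016.
\bibitem{neal} R.~M. Neal and G.~E. Hinton. A view of the EM algorithm that justifies incremental, sparse, and other variants. In \emph{Learning in Graphical Models}, 1998.
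\bibitem{whittington} J.~C.~R. Whittington and R.~Bogacz. An approximation of the error backpropagation algorithm in a predictive coding network with local Hebbian synaptic plasticity. \emph{Neural Computation}, 29:1229--1262, 2017.
\bibitem{zhu} Z.~Zhu, D.~Soudry, Y.~C. Eldar and M.~B. Wakin. The global optimization geometry of shallow linear neural networks. arXiv:1805.04938, 2018.
\end{thebibliography}

\appendix
\section{Appendix}\label{appendix}

\subsection{Related work}\label{related}

\subsubsection{Theories of predictive coding}
\textbf{The equilibrium.} The recursion satisfied by the equilibrium errors appears in \cite{whittington}. The closed form of $\F^*$ was obtained in \cite{source} from the marginal distribution of a hierarchical Gaussian model. Ishikawa, Yokota and Karakida \cite{ishikawa} solved for the equilibrium errors and activities, and \S\ref{proof-closed} re-derives their formula for the errors. Uniqueness of the equilibrium is known \cite{ishikawa,mupc}. We claim no novelty for Lemma~\ref{min} or Proposition~\ref{closed}.

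\textbf{Saddles of the energy.} The origin of a network with a single hidden unit was studied in \cite{trust}. The general theorem is due to \cite{source}, as is the idea of escaping by changing $W_L$ alone among the weights. The theorem and the conjecture reappear in \cite{thesis}, and \cite{limits} builds on the closed form to study large widths and depths. Bounding an optimised free energy by a trial state is the usual variational principle (see, e.g., \cite{neal}). Our contribution to Theorem~\ref{main} is the choice of trial state, which makes the closed form unnecessary.

\subsubsection{Saddle points and neural networks}
Baldi and Hornik \cite{baldi} described the critical points of the loss for one hidden layer, and \cite{zhu} proved a strict saddle property for that model under weaker assumptions. Kawaguchi \cite{kawaguchi} showed that deeper networks have non-strict saddles, which were classified in \cite{achour}. The paired rank-one perturbations and the comparison of singular values in \S\ref{proof-all} are standard tools of this literature. The parts specific to PC are the vanishing of the hidden errors and the freedom to perturb an activity in place of a weight.

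\subsection{Proofs and derivations}

\subsubsection{Zero-rank saddles are strict}\label{proof-main}

\begin{proof}[Proof of Lemma~\ref{min}]
For fixed $\theta$, the energy is a quadratic polynomial in $z$. Its part of degree two is \eqref{energy} with $X=0$ and $Y=0$. This sum of squares vanishes only if $Z_1=0$, hence $Z_2=0$, and so on, so it is positive definite. Thus $\F(\theta,\cdot)$ has a unique stationary point, which is its minimiser and is smooth in $\theta$ by Cramer's rule. Since $\partial\F/\partial z=0$ there, the chain rule gives \eqref{grad}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
At $\theta^*$ we have $E_L=Y$ for every $z$. The forward pass makes all the other errors zero, so it is the equilibrium. It also has $Z_{L-1}=0$, so \eqref{grad} vanishes for every $\ell$, and $\theta^*$ is critical.

Let $a$ be a unit eigenvector of $\Sigma_{yy}$ for its largest eigenvalue $\lambda>0$, so that $\|a^TY\|^2=N\lambda$. Let $u\in\mathbb{R}^{n_{L-1}}$ be any unit vector. Keep all the other weights and activities fixed, and set
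\[
W_L=t\,au^T,\qquad Z_{L-1}=t\,ua^TY .
\]
Call the new weights $\theta_t$. Only two errors change, and they become
\[
E_{L-1}=t\,ua^TY,\qquad E_L=Y-t^2aa^TY .
\]
In $E_L$, the component of $Y$ along $a$ is multiplied by $1-t^2$ and the orthogonal component is unchanged. Since $\F^*$ is the minimum over the activities,
\[
\F^*(\theta_t)-\F^*(\theta^*)\le\frac\lambda2\big(t^2+(1-t^2)^2-1\big)=-\frac\lambda2\,(t^2-t^4).
\]
Divide by $t^2/2$ and let $t\to0$. As $\theta_t$ is a unit-speed line through a critical point, the left side tends to the Hessian quadratic form at a unit vector. Hence $\lambda_{\min}(H_{\F^*}(\theta^*))\le-\lambda$.
\end{proof}

This completes the proof of the main theorem. The remaining subsections concern the additional results.

\subsubsection{Closed form and Hessian at the origin}\label{proof-closed}

\begin{proof}[Proof of Proposition~\ref{closed}]
Written out, the equilibrium condition $\partial\F/\partial z=0$ is
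\begin{equation}\label{rec}
E_\ell=W_{\ell+1}^TE_{\ell+1}\qquad(1\le\ell<L).
\end{equation}
Hence $E_\ell=W_{L:\ell+1}^TE_L$. By telescoping, $R=\sum_{\ell=1}^LW_{L:\ell+1}E_\ell=SE_L$. Therefore $\sum_\ell\|E_\ell\|^2=\tr(E_L^TSE_L)=\tr(R^TS^{-1}R)$.
\end{proof}

Near the origin, $S^{-1}=I-W_LW_L^T+O(\|\theta\|^4)$ and $W_{L:1}=O(\|\theta\|^2)$, so
\[
\F^*(\theta)=\tfrac12\tr\Sigma_{yy}-\tr(W_{L:1}\Sigma_{xy})-\tfrac12\tr(W_L^T\Sigma_{yy}W_L)+O(\|\theta\|^4).
\]
This recovers the Hessian at the origin found in \cite{source}. For $L\ge3$ only the last trace is quadratic, and the smallest eigenvalue is exactly $-\lambda_{\max}(\Sigma_{yy})$.

\subsubsection{All critical points}\label{proof-all}
We use the Eckart--Young theorem \cite{eckart}: in any singular value decomposition (SVD) of a matrix $A$, ordered by decreasing singular value, the sum of the first $n$ terms minimises $\|A-B\|$ over all $B$ of rank at most $n$.

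\begin{proof}[Proof of Theorem~\ref{all}]
Let $\theta$ be a critical point of $\F^*$ with a positive semi-definite Hessian. Then $\F^*$ cannot decrease at second order along any line through $\theta$. We must show that $\theta$ minimises $\Loss$, and we may assume that $R\ne0$. Write
\[
W=W_L,\qquad Z=W_{L-1:1}X,\qquad M=WZ,\qquad n=n_{L-1}.
\]

\emph{Step 1: the hidden errors vanish.} By \eqref{grad}, the equilibrium satisfies $E_\ell Z_{\ell-1}^T=0$ for all $\ell$. For $\ell<L$, \eqref{rec} then gives $E_\ell Z_\ell^T=W_{\ell+1}^TE_{\ell+1}Z_\ell^T=0$. Hence $E_\ell E_\ell^T=E_\ell(Z_\ell-W_\ell Z_{\ell-1})^T=0$, so $E_\ell=0$. The equilibrium is thus the forward pass, with $Z_{L-1}=Z$ and $E_L=R$, and
\begin{equation}\label{crit}
\F^*(\theta)=\Loss(\theta),\qquad W^TR=0,\qquad RZ^T=0 .
\end{equation}

\emph{Step 2: a rank-one perturbation.} Let $a,b$ be unit vectors with $W^Ta=0$ and $Zb=0$, and put $\sigma=a^TRb$. For $u,v\in\mathbb{R}^n$ with $v^Tu=1$,
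\[
Y-(W+t\,av^T)(Z+s\,ub^T)=(R-st\,ab^T)-t\,av^TZ-s\,Wub^T .
\]
The three terms on the right are pairwise orthogonal, by \eqref{crit} and the conditions on $a$ and $b$. The squared norm of this matrix is therefore
\begin{equation}\label{pert}
\|R\|^2-2\sigma st+s^2t^2+t^2\|Z^Tv\|^2+s^2\|Wu\|^2 .
\end{equation}

\emph{Step 3: $Z$ has rank $n$.} Otherwise, choose a unit vector $u=v$ with $Z^Tv=0$. Let $a,b$ be leading singular vectors of $R$, so that $Rb=\sigma a$ and $R^Ta=\sigma b$ with $\sigma>0$. By \eqref{crit}, $W^Ta=0$ and $Zb=0$. Replace the weight $W_L$ by $W+\kappa s\,av^T$ and the activity $Z_{L-1}$ by $Z+s\,ub^T$. This creates one hidden error, of squared norm $s^2$. By Lemma~\ref{min} and \eqref{pert}, the change in $2N\F^*$ is at most
\[
s^2\big(1+\|Wu\|^2-2\sigma\kappa\big)+\kappa^2s^4 .
\]
For a large fixed $\kappa$, this is a decrease at second order in $s$, a contradiction.

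\emph{Step 4: $M$ is optimal.} Let $\Pi$ be the orthogonal projector of $\mathbb{R}^N$ onto the row space of $X$. For any weights, the output $M'$ has rank at most $n$ and satisfies $M'\Pi=M'$, so
\[
\|Y-M'\|^2=\|Y\Pi-M'\|^2+\|Y(I-\Pi)\|^2 .
\]
It suffices to show that $M$ is a best approximation of rank at most $n$ to $Y\Pi=M+R\Pi$. This is clear if $R\Pi=0$. Otherwise, let $a,b$ be leading singular vectors of $R\Pi$, with singular value $\sigma>0$. Then $b=X^Tc$ for some $c$, and $a^TRb=\sigma$. Also $W^Ta=0$ and $Zb=0$, by \eqref{crit} and $Z\Pi=Z$.

Let $q=Z^Tv$ be any unit vector in the row space of $Z$, and put $u=Zq$. Then $v^Tu=1$ and $Wu=Mq$. By Step 3, $W_{L-1:2}$ is surjective, so $u=W_{L-1:2}\,p$ for some $p$. Add $s\,pc^T$ to $W_1$, which turns $Z$ into $Z+s\,ub^T$, and add $\sigma s\,av^T$ to $W_L$. Since $\F^*\le\Loss$ everywhere, with equality at $\theta$, \eqref{pert} bounds the change in $2N\F^*$ from above by
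\[
s^2\big(\|Mq\|^2-\sigma^2\big)+\sigma^2s^4 .
\]
Hence $\|Mq\|\ge\sigma$ for all unit vectors $q$ in a space of dimension $n$. So $M$ has exactly $n$ non-zero singular values, each at least as large as every singular value of $R\Pi$. By \eqref{crit}, $M^T(R\Pi)=0$ and $M(R\Pi)^T=0$. The SVDs of $M$ and $R\Pi$ therefore combine into an SVD of $Y\Pi$ whose first $n$ terms sum to $M$. The Eckart--Young theorem finishes the proof.
\end{proof}

\subsubsection{When all saddles are strict}\label{proof-conj}

\begin{proof}[Proof of Corollary~\ref{conj}]
Let $\theta$ be critical with a positive semi-definite Hessian, and keep the notation of \S\ref{proof-all}. If $R=0$, then $\F^*(\theta)=0$ and $\theta$ is a global minimiser. Suppose that $R\neq0$.

(i) Here $\rank Z<n$, which contradicts Step 3.

(ii) Since $n\ge d_y$, Step 4 gives $M=Y\Pi$. This matrix has rank $d_y$, because $Y\Pi X^T=YX^T$. So $W$ is surjective, and $W^TR=0$ forces $R=0$, a contradiction.

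(iii) If $N\le d_x$, almost every $X$ has rank $N$, so that $\Pi=I$. For any weights and activities, $Y-E_L$ has rank at most $n$. Step 4 then gives $2N\F\ge\|E_L\|^2\ge\|Y-M\|^2=2N\F^*(\theta)$, so $\theta$ is a global minimiser.

If $N>d_x$, fix $X$ of rank $d_x$. The components $Y\Pi$ and $Y(I-\Pi)$ range independently over two non-zero linear spaces. For almost every $Y\Pi$, the largest singular value is positive and simple. Let $a$ be its left singular vector. By Step 4, $a$ lies in the range of $M$, and hence of $W$, so $a^TR=0$. Consequently
\[
a^TY(I-\Pi)=a^TR(I-\Pi)=0 .
\]
This equation also holds when $R=0$. For fixed $X$ and $Y\Pi$, it confines $Y(I-\Pi)$ to a proper linear subspace that does not depend on $\theta$. By Fubini's theorem, for almost every $(X,Y)$ no critical point has a positive semi-definite Hessian.
\end{proof}

\end{document}
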